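# On Uniform Linear Convergence in Sample Average Approximations and the Convexity It Forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample-size policies for smooth stochastic programs often assume that a solver converges linearly, at one rate, on every sample average problem. We determine which programs admit such a solver. We consider random functions with uniformly Lipschitz gradients on a closed convex set, and solvers whose steps are bounded by a multiple of the stationarity residual. Such a solver exists if and only if the random functions satisfy the chord inequality of strong convexity along curves common to all scenarios. If the gradient noise is unbounded in every direction, this reduces to ordinary strong convexity. For unconstrained, twice continuously differentiable programs with a compact scenario set and a unique solution, it yields one second-order differential equation whose solutions join any two points and make every scenario strictly convex. A planar example with five scenarios admits such a solver, although no homeomorphism or Riemannian metric makes it convex. The characterization implies linear convergence for risk-averse versions of the program. With square-integrable gradient noise, uniformly in the decision, it also gives a dimension-free policy of expected cost $O(1/\epsilon)$, provided there are no constraints or the sample average solutions are unique.

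## 1 Introduction

The variable sample average approximation approach solves a stochastic program in stages. Each stage draws a sample and applies a number of iterations of a nonlinear programming algorithm to the resulting sample average problem. Choosing sample sizes and iteration counts requires a model of the algorithm's progress. Royset [18] formulates this choice as an optimal-control problem and bases the model on one assumption: almost surely, and for every sample size, each iteration reduces the optimality gap of the sample average problem by a fixed factor. Related rate assumptions underlie [13, 16, 19].

The assumption holds for gradient methods when the random functions are uniformly smooth and strongly convex, and [18] cautions that it should not be expected to hold globally without convexity. Yet linear convergence on a single function needs no convexity. It follows from the Polyak–Łojasiewicz (PL) inequality [15, 8], which many nonconvex functions satisfy. The scope of the theory is therefore unclear. Which stochastic programs are solved at a uniform linear rate for every sample?

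We answer this question for algorithms whose steps are bounded by a multiple of the stationarity residual, a class that includes the projected gradient method with the Armijo rule used in [18]. A form of strong convexity is both necessary and sufficient, with line segments replaced by curves that work for all scenarios at once (Theorem 1). We then examine the shape of these curves.

- If the gradient noise is unbounded in every direction, line segments work. The usual sufficient condition is then necessary (Theorem 2).
- For unconstrained $C^2$ programs with a compact scenario set and a unique solution, all scenarios are convex along the solutions of a single differential equation. In one variable, this gives a convexifying change of variable (Theorem 3 and Corollary 2).
- In two variables, changes of variables, Riemannian metrics, and affine connections may all fail (Theorem 4).

The closest earlier results belong to the theory of invexity [7]. Martínez-Legaz [12] shows that finitely many functions are invex with respect to a common kernel exactly when the stationary points of all their nonnegative combinations are global minimizers. The first-order condition in Theorem 1 is a quantitative version of that result. Convexity along curves and its relation to invexity are studied in [3, 14]. Geodesic convexity [21] and convexity after a change of variables [6] are well-known sufficient conditions for local methods to succeed. Our contribution is the converse: we construct the geometry from the behavior of the solver and identify how general it must be. For a single smooth PL function, a hidden convex structure is obtained in [5]. Theorem 4 shows that families of functions behave differently. In one variable, conditions under which mixtures remain single crossing are given in [17].

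Our sample-size bounds use the replace-one argument of algorithmic stability [20], which is applied under PL inequalities in [4, 9]. The constant obtained here is attained, and constraints and multiple solutions are permitted. For dimension-free bounds under convexity, see [10].

Section 2 states the problem. Section 3 characterizes uniform linear convergence, and Section 4 describes the geometry of the curves. Section 5 returns to sample-size control. The two longer proofs are in the Appendix.

## 2 Problem Statements

### 2.1 Stochastic Program and Scenarios

Let $X\subset\mathbb R^d$ be nonempty, closed, and convex. We consider

$$\mathbf P:\ \min_{x\in X} f(x):=\mathbb E[F(x,\omega)],\qquad \mathbf P_N:\ \min_{x\in X} f_N(x):=\frac1N\sum_{j=1}^N F(x,\omega_j),$$

where $\omega_1,\omega_2,\dots$ are independent copies of $\omega$. The optimal values are $f^*$ and $f_N^*$. The following assumption holds throughout.

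**Assumption 1** *There exists $L>0$ such that, almost surely, $F(\cdot,\omega)$ is differentiable on a neighborhood of $X$ with $L$-Lipschitz gradient on $X$. For each $x\in X$, $F(x,\cdot)$ and $\nabla F(x,\cdot)$ are integrable.*

We regard $F(\cdot,\omega)$ as a random element of the separable metric space of such functions, under locally uniform convergence of values and gradients on $X$. Let $\mathcal S$ be the support of its distribution. We call the elements of $\mathcal S$ *scenarios* and their finite convex combinations *mixtures*. Almost surely, $F(\cdot,\omega)\in\mathcal S$, and hence every $f_N$ is a mixture.

Let $\mathcal T_X(x)$ and $\mathcal N_X(x)$ be the tangent and normal cones of $X$ at $x$. The *stationarity residual* of a differentiable function $g$ is

$$s_g(x):=\operatorname{dist}(-\nabla g(x),\mathcal N_X(x)).$$

We say that $g$ satisfies PL($\mu$), with $\mu>0$, if

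$$g(x)-g(y)\le \frac{s_g(x)^2}{2\mu}\quad\text{for all }x,y\in X. \tag{1}$$

Such a function is bounded below.

### 2.2 Uniform Linear Convergence

Let $A_N:X\to X$ be a measurable, sample-dependent algorithm map for $\mathbf P_N$.

**Assumption 2** *There exist $\theta\in(0,1)$ and $\tau>0$ such that, for every $N$, almost surely, $f_N^*$ is finite and*

$$f_N(A_N(x))-f_N^*\le\theta\,(f_N(x)-f_N^*),\qquad \|A_N(x)-x\|\le\tau s_{f_N}(x)\quad\text{for all }x\in X.$$

The first inequality is Assumption 1 of [18]. Some restriction like the second is needed, since a map that returns a global minimizer satisfies the first. Because projections are nonexpansive, the second inequality holds for every projected gradient step with step size at most $\tau$, however that step size is selected.

**Proposition 1** *Under Assumption 2, every $f_N$ almost surely satisfies PL($\mu$) with $\mu=(1-\theta)/(2\tau+L\tau^2)$.*

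**Proof:** Let $r=\|A_N(x)-x\|$. Since $A_N(x)-x\in\mathcal T_X(x)$,

$$(1-\theta)(f_N(x)-f_N^*)\le f_N(x)-f_N(A_N(x))\le s_{f_N}(x)\,r+\tfrac L2r^2\le(\tau+\tfrac L2\tau^2)s_{f_N}(x)^2.\qquad\square$$

## 3 Characterization of Uniform Linear Convergence

### 3.1 Construction of Common Curves

A *curve from $x$* is a locally absolutely continuous map $\gamma:[0,1)\to X$ with $\gamma(0)=x$. We construct curves by a proximal time discretization, as in the theory of minimizing movements [2]. Here each step is applied to the worst of several functions.

**Lemma 1** *Let $\mathcal F$ be a nonempty convex set of functions that have $L$-Lipschitz gradients on $X$ and satisfy PL($\mu$). Let $u:\mathcal F\to\mathbb R$ be affine, with $u(g)\ge\inf_X g$. For every $x\in X$, there exists a curve $\gamma$ from $x$ such that*

$$g(\gamma(t))\le(1-t)g(x)+t\,u(g)-\frac\mu2(1-t)\int_0^t\|\gamma'\|^2 \tag{2}$$

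*for all $g\in\mathcal F$ and $t\in[0,1)$.*

**Proof:** First, we construct one step for finitely many $g_1,\dots,g_m\in\mathcal F$. Choose $h>0$ so that $\mu_h:=\mu-(2\mu+L)h>0$. Given $p\in X$, define

$$\Psi(z):=\max_i\,[g_i(z)-(1-h)g_i(p)-h\,u(g_i)].$$

Since $\Psi$ is continuous and bounded below, $\Psi(z)+\mu\|z-p\|^2/(2h)$ has a minimizer $z$ on $X$. The first-order optimality condition gives a convex combination $g$ of the functions attaining the maximum such that

$$-\nabla g(z)-\frac\mu h(z-p)\in\mathcal N_X(z).$$

Let $r=\|z-p\|$. Then $s_g(z)\le\mu r/h$ and $\langle\nabla g(z),z-p\rangle\le-\mu r^2/h$. As $g\in\mathcal F$, inequality (1) and the Lipschitz bound yield

$$g(z)-u(g)\le\frac{\mu r^2}{2h^2},\qquad g(z)-g(p)\le-\frac{\mu r^2}{h}+\frac{Lr^2}{2}.$$

Because $u$ is affine and $g$ combines only active functions,

$$\Psi(z)=(1-h)(g(z)-g(p))+h(g(z)-u(g))\le-\frac{\mu_h r^2}{2h}. \tag{3}$$

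Second, we iterate this step from $x_0=x$, obtaining $x_1,x_2,\dots$. Set $t_k=1-(1-h)^k$. Since $t_{k+1}-t_k\ge h(1-t_{k+1})$, (3) gives, for every $i$,

$$\frac{g_i(x_{k+1})-u(g_i)}{1-t_{k+1}}\le\frac{g_i(x_k)-u(g_i)}{1-t_k}-\frac{\mu_h}2\frac{\|x_{k+1}-x_k\|^2}{t_{k+1}-t_k}.$$

Let $\gamma_h$ be the piecewise linear curve with $\gamma_h(t_k)=x_k$. By summation, it satisfies (2) for $g_1,\dots,g_m$ at every $t_k$, with $\mu_h$ in place of $\mu$.

Since $g_1$ is bounded below, the energies $\int_0^T\|\gamma_h'\|^2$ remain bounded as $h\downarrow0$, for each $T<1$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a curve $\gamma$. The energy is lower semicontinuous under this convergence. Passing to the limit at the first grid point after $t$ proves (2) for $g_1,\dots,g_m$.

Finally, the same energy bound and lower semicontinuity show that, for each $g\in\mathcal F$, the curves from $x$ satisfying (2) form a compact set. We have shown that these sets have the finite intersection property. Hence they have a common element. □

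Apply Lemma 1 with $\mathcal F=\{g\}$ and $u(g)=\inf_Xg$. The total energy is at most $2(g(x)-\inf_Xg)/\mu$, so $\gamma(t)$ converges as $t\uparrow1$, and its limit minimizes $g$. We recover the familiar consequences of PL($\mu$): minimizers exist, and

$$\frac\mu2\operatorname{dist}(x,\operatorname{argmin}_X g)^2\le g(x)-\min_Xg,\qquad \operatorname{dist}(x,\operatorname{argmin}_X g)\le \frac{s_g(x)}{\mu}. \tag{4}$$

### 3.2 Necessary and Sufficient Conditions

**Theorem 1** *For any $\mu>0$, the following are equivalent.*

*(a) For every $N$, $f_N$ satisfies PL($\mu$) almost surely.*

*(b) For all $x,y\in X$, there exists a curve $\gamma$ from $x$ such that*

$$g(\gamma(t))\le(1-t)g(x)+t\,g(y)-\frac\mu2(1-t)\int_0^t\|\gamma'\|^2\quad\text{for all }g\in\mathcal S,\ t\in[0,1). \tag{5}$$

*(c) For all $x,y\in X$, there exists $v\in\mathcal T_X(x)$ such that*

$$g(y)\ge g(x)+\langle\nabla g(x),v\rangle+\frac\mu2\|v\|^2\quad\text{for all }g\in\mathcal S. \tag{6}$$

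*(d) Every mixture of at most $d+1$ scenarios satisfies PL($\mu$).*

*If these conditions fail, there exists $\alpha>0$ such that $f_N$ violates PL($\mu$) with probability at least $\alpha^N$ for all large $N$.*

For $\gamma(t)=x+t(y-x)$, inequality (5) is exactly the definition of $\mu$-strong convexity. In general, the curve need not end at $y$. For example, if $x$ and $y$ both minimize $f$, it must be constant.

**Proof:** Suppose that a mixture $\sum_{i=1}^m\lambda_ig_i$ violates (1) at $(x,y)$. The violation is strict and depends continuously on the weights, the values at $x$ and $y$, and the gradients at $x$. Choose small neighborhoods $U_i$ of $g_i$, each of probability at least some $\alpha>0$. For large $N$, choose integers $N_i$ with sum $N$ and with $N_i/N$ close to $\lambda_i$. With probability at least $\alpha^N$, the first $N_1$ sample functions lie in $U_1$, the next $N_2$ in $U_2$, and so on. On this event $f_N$ violates (1). Thus (a) is equivalent to PL($\mu$) for all mixtures, and the last assertion holds.

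Lemma 1, applied to the set of mixtures with $u(g)=g(y)$, now shows that (a) implies (b).

Assume (b), and let $v_t=(\gamma(t)-x)/t\in\mathcal T_X(x)$. By the Cauchy–Schwarz inequality, $\int_0^t\|\gamma'\|^2\ge t\|v_t\|^2$. Together with the Lipschitz bound, (5) gives

$$\langle\nabla g(x),v_t\rangle+\tfrac12\big(\mu(1-t)-Lt\big)\|v_t\|^2\le g(y)-g(x)\quad\text{for all }g\in\mathcal S.$$

Hence $v_t$ is bounded as $t\downarrow0$, and any cluster point satisfies (c).

Inequality (6) is preserved under averaging, and $-\langle\nabla g(x),v\rangle\le s_g(x)\|v\|$ for $v\in\mathcal T_X(x)$. Maximizing over $\|v\|$ gives (1) for every mixture. Thus (c) implies (a) and (d).

Finally, assume (d). For each $g\in\mathcal S$, the vectors $v\in\mathcal T_X(x)$ satisfying the inequality in (6) form a compact convex set. The preceding arguments, applied to the convex hull of $d+1$ scenarios, show that any $d+1$ of these sets intersect. Helly's theorem gives (c). □

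Taking expectations in (6) shows that $f$ also satisfies PL($\mu$).

The next result completes the equivalence with Assumption 2 and extends linear convergence to risk-averse objectives. A *convex risk measure* is a convex, monotone functional $\rho:L^1\to\mathbb R$ with $\rho(Y+a)=\rho(Y)+a$ for constants $a$. Conditional value-at-risk is an example.

**Corollary 1** *Algorithm maps satisfying Assumption 2 exist if and only if the conditions of Theorem 1 hold for some $\mu>0$. In that case, the projected gradient method with step size $1/L$ satisfies Assumption 2 with $\theta=2L/(2L+\mu)$.*

*Moreover, let $\rho$ be a convex risk measure and $\Phi(x)=\rho(F(x,\cdot))$. The step*

$$x^+=\operatorname*{argmin}_{z\in X}\ \rho\big(F(x,\cdot)+\langle\nabla F(x,\cdot),z-x\rangle\big)+\frac L2\|z-x\|^2$$

*then satisfies $\Phi(x^+)-\inf_X\Phi\le\theta(\Phi(x)-\inf_X\Phi)$ with the same $\theta$.*

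**Proof:** Necessity is Proposition 1. Let $m(z)$ be the function minimized in the step. Then $\Phi(z)\le m(z)\le\Phi(z)+L\|z-x\|^2$. Given $y\in X$, take $\gamma$ from (5), and set $t=\mu/(2L+\mu)$ and $z=\gamma(t)$. The term subtracted in (5) is at least

$$\frac{\mu(1-t)}{2t}\|z-x\|^2=L\|z-x\|^2.$$

Consequently, $\Phi(x^+)\le m(z)\le(1-t)\Phi(x)+t\Phi(y)$. Taking the infimum over $y$ proves the rate. The same argument, with the sample mean in place of $\rho$, proves the claim for the projected gradient method. □

## 4 Geometry of the Curves

### 4.1 Unbounded Noise

The wider the range of the sample gradients, the less the curves can bend.

**Theorem 2** *Suppose that, for some $x_0\in X$ and every nonzero $w\in\operatorname{span}(X-X)$, the random variable $\langle\nabla F(x_0,\omega),w\rangle$ is not essentially bounded above. Then the conditions of Theorem 1 hold if and only if $F(\cdot,\omega)$ is almost surely $\mu$-strongly convex on $X$.*

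**Proof:** Strong convexity passes to the support $\mathcal S$ and gives (6) with $v=y-x$. Conversely, let $v$ satisfy (6) and set $w=v-(y-x)\in\operatorname{span}(X-X)$. For every $g\in\mathcal S$,

$$\langle\nabla g(x),w\rangle\le g(y)-g(x)-\langle\nabla g(x),y-x\rangle\le\frac L2\|y-x\|^2.$$

Since $\|\nabla g(x)-\nabla g(x_0)\|\le L\|x-x_0\|$, the variable $\langle\nabla F(x_0,\omega),w\rangle$ is essentially bounded above. Hence $w=0$, and (6) is the gradient inequality for $\mu$-strong convexity. □

The hypothesis holds, for example, if the objective contains an independent linear cost with a nondegenerate normal distribution. For such programs, Assumption 2 forces almost every random function to be strongly convex.

### 4.2 Compact Scenario Sets

With bounded noise, nonconvex programs can satisfy Assumption 2. We describe them under the following regularity condition.

**Assumption 3** *We have $X=\mathbb R^d$. The distribution of $\omega$ has compact metric support $\Omega$, and $F$ and its first two derivatives in $x$ are continuous on $\mathbb R^d\times\Omega$.*

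A *spray* is a map $\Gamma:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ that is smooth where its second argument is nonzero and satisfies $\Gamma(x,tv)=t^2\Gamma(x,v)$ for all $t\in\mathbb R$. It is locally Lipschitz. Its *geodesics* are the solutions of

$$\gamma''=\Gamma(\gamma,\gamma').$$

Straight lines correspond to $\Gamma=0$. Affine connections, including those of Riemannian metrics, give equations in which $\Gamma(x,\cdot)$ is a quadratic polynomial.

**Theorem 3** *Suppose that Assumption 3 and the conditions of Theorem 1 hold, and that $\mathbf P$ has a unique solution. For every $\mu'\in(0,\mu)$, there exists a spray such that:*

*(i) every geodesic satisfies $\dfrac{d^2}{dt^2}F(\gamma(t),\omega)\ge\mu'\|\gamma'(t)\|^2$ for all $\omega\in\Omega$;*

*(ii) any two points of $\mathbb R^d$ are joined by a geodesic.*

*Conversely, suppose that Assumption 3 holds and a spray satisfies (i) and (ii) for some $\mu'>0$. Then, for every bounded set $K$, all mixtures satisfy (1) for $x,y\in K$, with a common constant $\mu_K>0$.*

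**Proof:** See Appendix. □

**Corollary 2** *Under the hypotheses of the first part of Theorem 3 with $d=1$, there exists a smooth diffeomorphism $\varphi$ from an open interval onto $\mathbb R$ such that $F(\varphi(\cdot),\omega)$ is strictly convex for every $\omega\in\Omega$.*

**Proof:** Let $\varphi$ be the maximal geodesic with $\varphi(0)=0$ and $\varphi'(0)=1$. Its velocity never vanishes, by uniqueness of solutions. Every geodesic starting at zero has the form $t\mapsto\varphi(at)$, so (ii) shows that $\varphi$ is onto. Strict convexity follows from (i). □

In two variables, general sprays cannot be replaced by the familiar forms of hidden convexity.

**Theorem 4** *There exists a program on $\mathbb R^2$ with five infinitely differentiable scenarios and a unique solution that satisfies Assumptions 1–3 and has the following properties.*

*(i) No affine connection near the origin makes all five scenarios geodesically convex. In particular, no smooth Riemannian metric does.*

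*(ii) No homeomorphism from an open convex subset of $\mathbb R^2$ onto a neighborhood of the origin makes all five scenarios convex.*

**Proof:** See Appendix. □

## 5 Sample-Size Control

### 5.1 Sampling Error

Let $e(x):=f(x)-f^*$, let $\omega'$ be an independent copy of $\omega$, and define

$$\sigma^2:=\tfrac12\,\mathbb E\Big[\sup_{x\in X}\|\nabla F(x,\omega)-\nabla F(x,\omega')\|^2\Big].$$

**Proposition 2** *Suppose that the conditions of Theorem 1 hold and $\sigma<\infty$. Almost surely, each scenario is constant on the solution set of $\mathbf P_N$. Any solution $x_N$ of $\mathbf P_N$ satisfies*

$$\mathbb E[e(x_N)]\le\mathbb E[f(x_N)-f_N^*]\le\frac{\sigma^2}{\mu N}. \tag{7}$$

*The second inequality is an equality for $X=\mathbb R^d$ and $F(x,\omega)=\frac\mu2\|x-\omega\|^2$.*

**Proof:** Let $x$ and $y$ minimize $f_N$. Averaging (6) over the sample and using $\langle\nabla f_N(x),v\rangle\ge0$ gives $v=0$. Thus $g(y)\ge g(x)$ for every scenario, and equality follows by symmetry.

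We may therefore fix a solution $x^*$ of $\mathbf P$ and choose $x_N$ measurably among the solutions of $\mathbf P_N$ nearest to it. By (4),

$$\|x_N-x^*\|\le\xi/\mu,\qquad\text{where }\xi:=\|\nabla f_N(x^*)-\nabla f(x^*)\|\text{ and }\mathbb E[\xi^2]\le\sigma^2/N. \tag{8}$$

With Assumption 1, this ensures that the expectations below are finite.

Let $\tilde f_N$ be obtained from $f_N$ by replacing $\omega_1$ with an independent $\omega'$. The values $F(x_N,\omega_j)$ do not depend on the choice of solution, so exchangeability gives $\mathbb E[F(x_N,\omega_1)]=\mathbb E[f_N^*]=\mathbb E[\min_X\tilde f_N]$. Hence

$$\mathbb E[f(x_N)-f_N^*]=N\,\mathbb E[\tilde f_N(x_N)-f_N(x_N)]=N\,\mathbb E[\tilde f_N(x_N)-\min_X\tilde f_N].$$

The residual of $\tilde f_N$ at $x_N$ is at most $\|\nabla F(x_N,\omega')-\nabla F(x_N,\omega_1)\|/N$. Applying (1) gives the second inequality in (7). The first follows from $\mathbb E[f_N^*]\le f^*$. In the quadratic example, both sides of the second inequality equal $\mu\,\mathbb E\|\omega-\mathbb E\omega\|^2/N$. □

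### 5.2 Cost of an Explicit Policy

In the control problem of [18], a stage starting at $x$ selects $(N,n)$, draws an independent sample, and moves to $A_N^n(x)$. The process ends when $e(x)\le\epsilon$. A stage costs a multiple of $Nn$ plus a fixed overhead. We bound both the work and the number of stages. Let $\kappa:=L/\mu$.

**Theorem 5** *Suppose that Assumption 2 holds, that $\mu$ satisfies the conditions of Theorem 1, and that $\sigma<\infty$. Suppose also that either $X=\mathbb R^d$ or every $\mathbf P_N$ almost surely has a unique solution. Then, for all $x\in X$, $N$, and $n$,*

$$\mathbb E[e(A_N^n(x))]\le2(1+\kappa)^2\theta^n\Big(e(x)+\frac{\sigma^2}{\mu N}\Big)+\frac{2\sigma^2}{\mu N}. \tag{9}$$

*Consider the policy*

$$n=\Big\lceil\frac{\log(16(1+\kappa)^2)}{1-\theta}\Big\rceil,\qquad N=1+\Big\lfloor\frac{24\sigma^2}{\mu\,e(x)}\Big\rfloor.$$

*Starting from $x_0$, it reaches an $\epsilon$-optimal solution in at most $3\log(1+e(x_0)/\epsilon)$ stages in expectation, and*

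$$\mathbb E\Big[\sum_kN_kn_k\Big]\le n\Big(\frac{80\sigma^2}{\mu\epsilon}+3\log\Big(1+\frac{e(x_0)}\epsilon\Big)\Big). \tag{10}$$

**Proof:** Let $z=A_N^n(x)$ and $\delta=f_N(z)-f_N^*$. By Assumption 2 and (7),

$$\mathbb E[\delta]\le\theta^n\Big(e(x)+\frac{\sigma^2}{\mu N}\Big).$$

Let $\bar x$ be a solution of $\mathbf P_N$ nearest to $z$, and let $r=\|z-\bar x\|$. By (4), $r^2\le2\delta/\mu$.

If $X=\mathbb R^d$, then $\|\nabla f(\bar x)\|^2\le2L\,e(\bar x)$, so

$$e(z)\le2e(\bar x)+Lr^2\le2e(\bar x)+2\kappa\delta.$$

If the solution of $\mathbf P_N$ is unique, then (8) applies to $\bar x$. The function $f-f_N$ has a $2L$-Lipschitz gradient, whose norm at $\bar x$ is therefore at most $(1+2\kappa)\xi$. Thus

$$e(z)\le e(\bar x)+\delta+(1+2\kappa)\xi r+Lr^2\le e(\bar x)+\xi^2/\mu+2(1+\kappa)^2\delta.$$

In either case, (7) and (8) give (9).

Under the stated policy, (9) yields $\mathbb E[e(z)]\le e(x)/4$. For $a\ge0$, define the nonnegative, nondecreasing, concave functions

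$$W_1(a)=3\log(1+a/\epsilon),\qquad W_2(a)=\frac{80\sigma^2}{\mu\epsilon}\,\frac a{a+\epsilon}.$$

For $a>\epsilon$,

$$W_1(a)-W_1(a/4)\ge3\log(8/5)>1,\qquad W_2(a)-W_2(a/4)=\frac{240\,\sigma^2a}{\mu(a+\epsilon)(a+4\epsilon)}\ge\frac{24\sigma^2}{\mu a}.$$

By Jensen's inequality, each stage before termination decreases $W_1(e)$ by at least one in conditional expectation, and decreases $(W_1+W_2)(e)$ by at least $N$. Summing over stages and using monotone convergence proves both bounds. □

As the control problem allows, this policy uses the true gap $e(x)$. If only a bound $\Delta\ge e(x_0)$ is available, replace $e(x)$ at stage $k$ by $4^{1-k}\Delta$. Induction in (9) then gives an expected gap of at most $4^{-k}\Delta$ after $k$ stages.

Inequality (9) is a finite-sample counterpart of the scalar surrogate model in [18]. That model has a sampling term of order $N^{-1/2}$, inherited from the fluctuation of the sample average value. Under the hypotheses of Theorem 5, the sampling term in the true gap is $O(1/N)$, with no dependence on $d$.

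## 6 Conclusions

For programs with uniformly Lipschitz gradients and solvers with residual-bounded steps, uniform linear convergence on all sample average problems is equivalent to a strong convexity inequality along common curves. Noise that is unbounded in every direction reduces this to ordinary strong convexity. Bounded noise permits programs that are neither geodesically convex nor convex in any coordinates. Linear convergence for risk-averse objectives and the sample-size bounds of Section 5 extend to these programs.

The results concern an almost-sure assumption for every sample size. They do not characterize programs whose sample average problems are tractable only with high probability at a given size. Theorem 3 does not cover constraints or multiple solutions, and we do not claim that the dependence of (10) on $\theta$ and $\kappa$ is optimal.

## Appendix

**Proof of Theorem 3.** Let $\mathcal F$ consist of the functions $\int F(\cdot,\omega)\,Q(d\omega)$, where $Q$ ranges over the probability measures on $\Omega$. This set is convex, and it is compact under locally uniform convergence of derivatives up to order two. By integration of (6), its members satisfy PL($\mu$).

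*Step 1: Every $g\in\mathcal F$ has a unique minimizer.* Let $g_s=(1-s)f+sg$ and $M_s=\operatorname{argmin}g_s$ for $s\in[0,1]$. The gradients grow at most linearly, so (4) gives a constant $C$ with

$$\operatorname{dist}(x,M_s)\le C|s-s'|(1+\|x\|)\quad\text{for all }x\in M_{s'}. \tag{11}$$

Let $I$ be the set of $s$ for which $M_s$ is a singleton. It contains zero and is closed by (11).

If $M_s=\{z\}$, then (4) implies $\nabla^2g_s(z)\succeq\mu I_d$. For $s'$ near $s$, the function $g_{s'}$ is therefore strictly convex on a fixed ball around $z$. By (11), this ball contains $M_{s'}$ when $s'$ is sufficiently close to $s$. Hence $I$ is also relatively open, and $I=[0,1]$. In particular,

$$g\in\mathcal F,\ \nabla g(x)=0\quad\Longrightarrow\quad\nabla^2g(x)\succeq\mu I_d. \tag{12}$$

*Step 2: Construction of the spray.* Fix $x$ and a unit vector $v$. By (12), the compact convex set

$$\{(\nabla g(x),\ v^\top\nabla^2g(x)v-\mu'):g\in\mathcal F\}$$

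is disjoint from the closed ray $\{0\}\times(-\infty,0]$. Strict separation gives $a\in\mathbb R^d$ and $b\ge0$ such that $\langle a,p\rangle+bq>0$ for all $(p,q)$ in this set. By compactness, we may increase $b$ slightly and then rescale so that $b=1$. Thus

$$v^\top\nabla^2g(x)v+\langle\nabla g(x),a\rangle>\mu'\quad\text{for all }g\in\mathcal F. \tag{13}$$

Condition (13) is convex in $a$, and the same $a$ works in a neighborhood of $(x,v)$. A partition of unity therefore gives a smooth selection $a(x,v)$ for all $x$ and unit $v$. Since (13) is even in $v$, the average of $a(x,v)$ and $a(x,-v)$ is also a selection. Its extension by homogeneity of degree two is a spray $\Gamma$. Property (i) follows from the chain rule.

*Step 3: Bounds on geodesics.* By (4), every sublevel set $K$ of $f$ is compact. Let $\gamma:[0,1]\to\mathbb R^d$ be a nonconstant geodesic with endpoints in $K$. Since $f\circ\gamma$ is convex, the geodesic stays in $K$, and the total variation of $f\circ\gamma$ is at most $V:=2(\max_Kf-f^*)$.

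Its speed $q$ never vanishes. Let $w$ be its unit tangent, $\ell$ the arc length, and $\phi=\langle\nabla f(\gamma),w\rangle$. The geodesic equation gives

$$\frac{dw}{d\ell}=\Gamma(\gamma,w)-\langle\Gamma(\gamma,w),w\rangle w,\qquad\frac{d\log q}{d\ell}=\langle\Gamma(\gamma,w),w\rangle.$$

Let $C_K$ bound $\|\Gamma(x,v)\|$ for $x\in K$ and unit $v$. By (13), $d\phi/d\ell\ge\mu'-C_K|\phi|$. Since $\int|\phi|\,d\ell\le V$, the length of $\gamma$ is at most

$$\Lambda:=\big(2\max_K\|\nabla f\|+C_KV\big)/\mu'.$$

Its average speed is at most $\Lambda$, and any two of its speeds differ by a factor of at most $e^{C_K\Lambda}$. Hence $\|\gamma'\|\le\Lambda e^{C_K\Lambda}$.

*Step 4: Connectivity.* We use a degree argument. Convex functions are used to prove geodesic connectedness in a related setting in [1]. Let $x^*$ solve $\mathbf P$. Given $x$ and $y$, set $x_s=x^*+s(x-x^*)$ and $y_s=x^*+s(y-x^*)$. Let $\gamma_{s,v}$ be the geodesic with initial point $x_s$ and velocity $v$. Define

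$$H(s,v)=\gamma_{s,v}(1)-y_s$$

on the relatively open subset of $[0,1]\times\mathbb R^d$ where this geodesic exists on $[0,1]$. The map $H$ is continuous.

All $x_s$ and $y_s$ lie in one sublevel set of $f$. By Step 3, the geodesics corresponding to zeros of $H$ have uniformly bounded positions, velocities, and accelerations. The Arzelà–Ascoli theorem shows that the zero set of $H$ is compact.

At $s=0$, a geodesic from $x^*$ to $x^*$ satisfies $f\circ\gamma\le f^*$ and is therefore constant. Thus $v=0$ is the only zero of $H(0,\cdot)$. Homogeneity gives $H(0,v)=v+O(\|v\|^2)$, so the degree is one. By homotopy invariance of the Brouwer degree on varying domains [11, Chapter 2], $H(1,\cdot)$ has a zero. This proves (ii).

*Step 5: The converse.* Properties (i) and (ii) imply that every stationary point of any $g\in\mathcal F$ is a global minimizer with Hessian at least $\mu'I_d$. If no $\mu_K$ exists, there are $g_k\in\mathcal F$ and $x_k,y_k\in K$ with

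$$g_k(x_k)-g_k(y_k)>k\|\nabla g_k(x_k)\|^2.$$

The left side is bounded. Along a subsequence, $g_k\to g\in\mathcal F$ and $x_k\to x$, with $\nabla g(x)=0$. For large $k$, the function $g_k$ is $(\mu'/2)$-strongly convex on a fixed ball around $x$ and has a stationary point in that ball. This point is a global minimizer. Hence $g_k(x_k)-g_k(y_k)\le\|\nabla g_k(x_k)\|^2/\mu'$, a contradiction. □

**Proof of Theorem 4.** Let $u_k=(\cos(2\pi k/5),\sin(2\pi k/5))^\top$ for $k=1,\dots,5$. For a probability vector $\lambda$, write $\bar u=\sum_k\lambda_ku_k$. We first claim that there exist $\delta>0$ and $m\in(0,1)$ such that, for every $\lambda$,

$$\sum_{k:\,|\langle u_k,\bar u\rangle|\le2\delta}\lambda_ku_ku_k^\top\preceq mI_2. \tag{14}$$

Otherwise, there is a sequence with $\delta\to0$ along which the largest eigenvalue of the left side tends to one. No two of the $u_k$ are parallel, so along a subsequence the weights concentrate on one index $k$ that appears in the sum. Then $\langle u_k,\bar u\rangle\to1$, contradicting $|\langle u_k,\bar u\rangle|\le2\delta$.

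Choose $1<b<\min\{2,1/m\}$ and $r=\delta/8$. Let $\psi$ be an infinitely differentiable even function with $0\le\psi''\le1$, $\psi''(0)=1$, and $\psi''=0$ outside $[-r,r]$. Then $|\psi'|\le r$. The five equally likely scenarios are

$$g_k(x)=\tfrac12\|x\|^2+\langle u_k,x\rangle-b\,\psi(\langle u_k,x\rangle).$$

Their Hessians have eigenvalues in $[-1,1]$, so Assumptions 1 and 3 hold with $L=1$.

*Uniform linear convergence.* Let $g=\sum_k\lambda_kg_k$. Then

$$\|\nabla g(x)-(x+\bar u)\|\le\delta/4\quad\text{for all }x. \tag{15}$$

On the ball $D=\{x:\|x+\bar u\|\le\delta\}$, the quantity $\psi''(\langle u_k,x\rangle)$ can be nonzero only if $|\langle u_k,\bar u\rangle|\le2\delta$. By (14), $g$ is $(1-bm)$-strongly convex on $D$. It is coercive, and (15) places all its stationary points within $\delta/4$ of $-\bar u$. Thus it has a unique minimizer $z$.

On $D$, we have $\|\nabla g(x)\|\ge(1-bm)\|x-z\|$. Outside $D$, (15) gives

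$$\|\nabla g(x)\|\ge\tfrac34\|x+\bar u\|\ge\tfrac35\|x-z\|.$$

Since $g(x)-g(z)\le\|x-z\|^2/2$, every mixture satisfies PL($\mu$) with $\mu=\min\{1-bm,3/5\}^2$. By Corollary 1, Assumption 2 holds for the gradient method.

*Proof of (i).* An affine connection making all scenarios geodesically convex would give a homogeneous quadratic polynomial map $B:\mathbb R^2\to\mathbb R^2$ with

$$v^\top\nabla^2g_k(0)v+\langle\nabla g_k(0),B(v)\rangle\ge0\quad\text{for all }v\text{ and }k. \tag{16}$$

Here $\nabla g_k(0)=u_k$ and $\nabla^2g_k(0)=I_2-bu_ku_k^\top$. Taking $v=u_k$ and summing yields

$$5(1-b)+\sum_{k=1}^5\langle u_k,B(u_k)\rangle\ge0.$$

On the unit circle, the cubic form $\langle v,B(v)\rangle$ is a trigonometric polynomial with frequencies one and three only. Its sum over a regular pentagon is zero. This contradicts $b>1$.

*Proof of (ii).* Suppose that $\varphi$ is such a homeomorphism, so that every $h_k=g_k\circ\varphi$ is convex. Let $p_0=\varphi^{-1}(0)$. The pair $(g_1,g_2)$ is a smooth coordinate system near the origin. Thus, near $p_0$, the map $\varphi$ is a smooth function of $(h_1,h_2)$. It is therefore Lipschitz there and, by Alexandrov's theorem, has a second-order expansion almost everywhere.

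The image of every neighborhood of $p_0$ has positive area. By the area formula, there are points $p\to p_0$ at which $\varphi$ has a second-order expansion and $J=D\varphi(p)$ is invertible. Define

$$B_p(v)=D^2\varphi(p)[J^{-1}v,J^{-1}v].$$

Convexity of $h_k$ along lines through $p$ gives (16) at $\varphi(p)$ instead of the origin, with $B_p$ in place of $B$.

For $p$ near $p_0$, the convex hull of the five gradients $\nabla g_k(\varphi(p))$ contains a fixed ball around zero. Since the Hessians are bounded, these inequalities bound $B_p(v)$ uniformly over unit vectors $v$. A subsequence of the $B_p$ therefore converges to a quadratic map satisfying (16) at the origin, which we have shown to be impossible. □
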